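# The Worst-Case False Discovery Rate of Location Tests with Held-Out Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-cell CRISPR screens, a gene can be tested by weighting each cell with a proxy for whether its perturbation worked. If genes have independent noise and the proxy is learned from the other genes, this test is exact however poor the proxy is. We determine how far that guarantee extends to the Benjamini–Hochberg (BH) procedure applied across genes. Consider $m$ genes with independent Gaussian noise, at least $s$ of which have strong effects, and proxies that retain a fraction $1-\delta^2\ge 3/4$ of the efficiency of the true latent variables. Let $s$ and $L=\log(m/s)$ tend to infinity, with at least $L^2$ perturbed cells. We prove that the worst-case false discovery rate (FDR) at a fixed level $q$, over effect sizes and learners, is

$$\min\{1,\ q\exp(2\delta\sqrt{L\log L})\}+o(1).$$

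The FDR can therefore tend to one even though every test is exact and asymptotically fully efficient. We also find the factor by which the level must be lowered to restore control: as $\delta$ grows, it passes from a constant through powers of $L$ to $L$ itself. Under the global null, the worst-case FDR instead jumps from $q$ to one at an explicit threshold. The lower bounds come from an adversarial learner built on a hat-guessing strategy.

## 1. Introduction

### 1.1. Problem setup

A CRISPR perturbation works in only some of the cells that receive it, and those cells are not labeled. Deutsch and Katsevich (2025), henceforth DK, study a location test that weights cells by noisy proxies for the missing labels. They observe that proxy quality affects the power of this test but not its validity, provided the proxies are independent of the outcome given the labels. They suggest arranging this, as Jiang et al. (2025) do, by learning the proxies with the tested gene held out.

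DK analyze one gene and leave the joint treatment of thousands of genes to future work. Their guarantee suffices for a Bonferroni correction. We ask whether it extends to FDR control, given that each gene now helps to build the tests of all the others.

We use the model of DK with $m$ genes and $n$ cells. We condition on the latent vector $Z\in\{0,1\}^n$ and write $n_1=\sum_i Z_i$ for the number of perturbed cells. The expression vector of gene $j$ is

$$Y_j=\mu_jZ+\varepsilon_j,\qquad \varepsilon_j\overset{\text{i.i.d.}}{\sim}N(0,I_n),\qquad \mu_j\ge0,\qquad j=1,\dots,m. \tag{1}$$

Gene $j$ is *null* if $\mu_j=0$. A *held-out learner* produces nonzero proxy vectors $\gamma_j\in[0,1]^n$, where $\gamma_j$ is a measurable function of the other genes $Y_{-j}$ and of side information $W$ that is independent of the noise. The weighted test of DK uses

$$T_j=\frac{\langle\gamma_j,Y_j\rangle}{\|\gamma_j\|},\qquad p_j=\bar\Phi(T_j),\qquad\text{where } \bar\Phi=1-\Phi. \tag{2}$$

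Each null $p_j$ is exactly uniform, even conditionally on all the other genes.

BH at level $q$ rejects the $R$ smallest p-values, where $R=\max\{k:p_{(k)}\le qk/m\}$, or $R=0$ if there is no such $k$. The false discovery proportion (FDP) is the number of rejected nulls divided by $\max(R,1)$, and the FDR is its expectation.

We call a learner *$\delta$-accurate* if, almost surely,

$$\frac{\langle\gamma_j,Z\rangle^2}{\|\gamma_j\|^2\|Z\|^2}\ge1-\delta^2\qquad\text{for all } j. \tag{3}$$

This is DK's own measure of proxy quality. They show that the Pitman efficiency of the weighted test relative to the unweighted test is $\psi^2=\mathbb E[\gamma\mid Z=1]^2/\mathbb E[\gamma^2]$. With $\varphi=\mathbb P(Z_i=1)$, the left side of (3) is the sample version of $\varphi\psi^2$, the efficiency relative to the oracle choice $\gamma_j=Z$.

Oracle proxies give independent p-values, so BH controls the FDR when $\delta=0$ (Benjamini and Hochberg, 1995). Two questions remain. (1) How accurate must held-out proxies be for BH to keep this control? (2) What does it cost to restore control when they are less accurate?

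### 1.2. Related work

Under arbitrary dependence, the FDR of BH is at most $q\sum_{k\le m}1/k$ (Benjamini and Yekutieli, 2001), and this factor is sharp (Hommel, 1983; Guo and Rao, 2008). Su (2018) obtains the bound $q+q\log(1/q)$ when the null p-values are independent of one another. Our example shares with the classical ones the idea of crowding p-values at a randomly chosen scale. Those examples prescribe the joint law of the p-values directly, whereas ours must produce it from independent genes through (2) and (3).

Recent work treats jointly Gaussian statistics (Dobriban, 2026; Lei, 2026; Lyu and Wang, 2026) and conditionally independent p-values (arXiv:2612.48850). Our statistics need be neither, although those in our examples are conditionally independent. Chen et al. (2025) let an adversary alter a few p-values. Here every statistic moves slightly and each test stays exact. We know of no earlier result that gives the worst-case FDR as a function of the accuracy of learned test statistics.

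Holding out hypotheses has been used to learn p-value weights and thresholds (Xia et al., 2017; Ignatiadis and Huber, 2021). Chakraborty et al. (2026) study the power of learning a test direction by sample splitting or null augmentation.

Our proofs borrow three devices. The upper bounds combine the harmonic-sum argument of Benjamini and Yekutieli (2001) with the reverse martingale used by Storey et al. (2004). The lower bounds adapt the modular-sum strategy from hat-guessing games (Riis, 2007; Butler et al., 2008).

## 2. The worst-case FDR as a function of proxy accuracy

Proxies are learned from genes that respond to the perturbation, so we begin with screens that contain many such genes. Call gene $j$ *strong* if $\mu_j\sqrt{n_1}\ge2\sqrt{\log m}$. Let $\mathrm{FDR}^*(q,\delta)$ be the supremum of the FDR of BH at level $q$, over all $\mu$ with at least $s$ strong genes and all $\delta$-accurate held-out learners. Limits are taken along sequences with

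$$s\to\infty;\qquad L\equiv\log(m/s)\to\infty;\qquad n_1\ge L^2;\qquad 0\le\delta\le1/2. \tag{4}$$

The accuracy $\delta$ may vary along the sequence. The condition on $n_1$ is used only for the lower bounds. Appendix A contains all proofs.

**Proposition 1.** *Fix $q\in(0,1)$. Under (4),*

$$\mathrm{FDR}^*(q,\delta)=\min\left\{1,\ q\exp\left(2\delta\sqrt{L\log L}\right)\right\}+o(1). \tag{5}$$

Thus BH has asymptotic FDR control over this class if and only if the efficiency loss satisfies $\delta^2=o(1/(L\log L))$. The condition is weaker than the one from the routine argument that couples every null $T_j$ to its oracle version. When $s=m^{o(1)}$, that argument requires $\delta^2=o(1/\log^2m)$.

On the other hand, full asymptotic efficiency is not enough. If $\delta^2=1/L$, every test has efficiency tending to one, yet the worst-case FDR also tends to one.

The behavior is different when no gene responds. Let $\mathrm{FDR}_0^*(q,\delta)$ be the supremum of the FDR over $\delta$-accurate held-out learners when $\mu=0$.

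**Proposition 2.** *Fix $q\in(0,1)$. Let $m\to\infty$ with $n_1\ge\log^2m$ and $\delta\le1/2$, and suppose that $2\delta\sqrt{\log m\,\log\log m}\to\ell\in[0,\infty]$. Then*

$$\mathrm{FDR}_0^*(q,\delta)\to\begin{cases}q&\text{if }\ell<\log(1/q),\\ 1&\text{if }\ell>\log(1/q).\end{cases}$$

In both settings, a learner can multiply the number of small null p-values by about $e^\ell$ at a random scale. Under the global null, this does no harm until $qe^\ell$ exceeds one. When weak signals are present, they can carry the BH threshold to the affected scale, and the FDR rises continuously.

## 3. Restoring FDR control

### 3.1. Lowering the level

One remedy is to run BH at a lower level. For a target $q$, the smallest safe correction factor is

$$\kappa^*\equiv\inf\{\kappa\ge1:\ \mathrm{FDR}^*(q',\delta)\le q\ \text{ for all } q'\le q/\kappa\}.$$

**Proposition 3.** *Fix $q\in(0,1)$, assume (4), and put $x=\delta\sqrt{L/\log L}$.*

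1. *If $x\le1$, then $\log\kappa^*=(1+o(1))(2x-x^2)\log L+o(1)$.*
2. *If $x\to x_0\in(1,\infty]$, then $\kappa^*=(1-x_0^{-2}+o(1))\,L$.*

The table lists the resulting regimes.

| Efficiency loss $\delta^2$ | Correction factor $\kappa^*$ |
|---|---|
| $\ell^2/(4L\log L)$, with $\ell\ge0$ fixed | $e^\ell+o(1)$ |
| $x^2(\log L)/L$, with $0<x\le1$ fixed | $L^{2x-x^2+o(1)}$ |
| $x^2(\log L)/L$, with $x>1$ fixed | $(1-x^{-2}+o(1))L$ |
| of larger order than $(\log L)/L$ | $(1+o(1))L$ |

In particular, suppose that $s=m^{o(1)}$ and $\delta^2\gg\log\log m/\log m$. Then the full Benjamini–Yekutieli factor $\log m$ is necessary, including its leading constant. In this range, independence of the genes, holding out and near-oracle efficiency together give no first-order improvement over arbitrary dependence.

### 3.2. Holding out blocks of genes

A second remedy changes the learner, following the fold-based designs cited in Section 1.2. Its analysis is elementary, and we include it for comparison.

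**Proposition 4.** *Partition the genes into $b$ fixed blocks, and suppose that each $\gamma_j$ depends only on $W$ and the genes outside the block of $j$. Then, for every $r\in[1,m]$,*

$$\mathrm{FDR}\le q+2\sqrt{qb/r}+\mathbb P(R<r).$$

*In particular, $\mathrm{FDR}\le q+o(1)$ if $q$ is fixed, (4) holds, there are at least $s$ strong genes, the learner is $\delta$-accurate, and $b=o(s)$.*

With few blocks, even $\delta=1/2$ is harmless. The inflation in Proposition 1 is thus a cost of holding out genes too finely.

## 4. A learner that attains the worst case

We now describe the *checksum learner* behind all the lower bounds. Its parameters are integers $1\le J\le N<n_1$ and a width $B>0$. Write $\rho=\sqrt{1-\delta^2}$, and let $\mathcal H_0$ be the set of null genes. Non-null genes receive the oracle proxy $Z$.

Number the perturbed cells $1,\dots,n_1$. For $a=1,\dots,N$, let $h_a\in\mathbb R^n$ have entries $\sqrt2\cos\{\pi a(i-\tfrac12)/n_1\}$ on these cells and zero elsewhere. The vectors $Z,h_1,\dots,h_N$ are orthogonal, and each has squared norm $n_1$. For a null gene $j$, the variables

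$$X_j=\langle Z,Y_j\rangle/\sqrt{n_1},\qquad \xi_{ja}=\langle h_a,Y_j\rangle/\sqrt{n_1}$$

are therefore independent standard normals. The most favorable direction for gene $j$, and the statistic it would yield, are

$$A_j=\arg\max_a\xi_{ja},\qquad M_j=\rho X_j+\delta\max_a\xi_{ja}.$$

Define the scales $u_a=Le^{-L+aB}$ for $0\le a\le J$. Our parameter choices will always give $u_J<1$. Set $S_j=a$ if $\bar\Phi(M_j)\in(u_{a-1},u_a]$ for some $1\le a\le J$, and $S_j=0$ otherwise.

Identify the integers modulo $N$ with $\{1,\dots,N\}$, and let $U$ be an independent uniform element of this set. Null gene $j$ receives the proxy

$$\gamma_j=\frac{\rho Z+\delta h_{I_j}}{\rho+\sqrt2\,\delta},\qquad\text{where}\qquad I_j=-U-\sum_{k\in\mathcal H_0\setminus\{j\}}(A_k+S_k)\pmod N. \tag{6}$$

This proxy does not use $Y_j$, and it satisfies (3) with equality. Since $\delta\le1/2$, its entries lie in $[0,1]$, and each is within $3\delta$ of the true label.

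Now consider the checksum $C=U+\sum_{k\in\mathcal H_0}(A_k+S_k)$ modulo $N$. It is uniform and independent of the expression data. Because $I_j=A_j+S_j-C$ and $T_j=\rho X_j+\delta\xi_{jI_j}$,

$$S_j=C\quad\Longrightarrow\quad T_j=M_j. \tag{7}$$

All null genes at scale $C$ are therefore tested in their most favorable directions at once, although no gene's proxy uses that gene's data.

This explains the exponent in (5). There are about $L$ scales, so we can take $N$ close to $L$ and still affect one scale on every run. The best of $N$ directions adds about $\delta\sqrt{2\log L}$ to a statistic of size $\sqrt{2L}$, which divides its p-value by about $\exp(2\delta\sqrt{L\log L})$.

The learner is given $Z$ and is tailored to $\mathcal H_0$, as the supremum permits. It could instead read $Z$ from the strong genes, whose effects may be taken arbitrarily large. Thresholding a gene with $\mu_j\ge4\sqrt{\log n}$ at $\mu_j/2$ recovers $Z$ with probability at least $1-1/n$.

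The example can also be placed inside the i.i.d. model of DK, and their EM refinement does not repair it. That refinement maximizes $\sum_i\log\{(1-\gamma_{ij})\phi(Y_{ij})+\gamma_{ij}\phi(Y_{ij}-\theta)\}$ over $\theta\in[-K,K]$, where $\phi$ is the standard normal density and $K>0$ is fixed. It then replaces $T_j$ by the Wald statistic $T_j^+$ based on the observed information.

**Proposition 5.** *Fix $m$, $q$, $\varphi\in(0,1)$ and one checksum example, with standardized effects $\nu_j=\mu_j\sqrt{n_1}$. Consider model (1) with $Z_i$ i.i.d. $\mathrm{Ber}(\varphi)$ and effects $\nu_j/\sqrt{n\varphi}$. For each $n$ there is a held-out learner, whose side information includes $Z$, with the following properties.*

1. *For each gene $j$, the triples $(Z_i,Y_{ij},\gamma_{ij})$ are i.i.d. over cells, $Y_{ij}$ and $\gamma_{ij}$ are independent given $Z_i$, and $\varphi\psi^2\ge1-\delta^2$.*
2. *As $n\to\infty$, the FDR of BH converges to that of the fixed example, whether BH uses the statistics $T_j$ or $T_j^+$.*

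## 5. Discussion

For a single gene, proxy accuracy matters only for power. Across genes it also governs validity, and Propositions 1–3 quantify this in terms of the same Pitman efficiency. In regime (4), control can be restored by the correction $\kappa^*$ or, without lowering the level, by holding out a few blocks of genes.

These are worst-case results. The checksum learner is adversarial, and we do not claim that any published learner behaves like it. The error terms may decay slowly, so (5) should not be read as a numerical prediction for a given screen. Lemma 2 below gives a finite-sample upper bound.

We have not determined the worst case at the critical point of Proposition 2, or for screens with some signal but only a bounded number of strong genes. Upper bounds under correlated expression noise also remain open.

## Appendix A. Proofs

We keep the notation $\rho$, $x$, $X_j$ and $\mathcal H_0$. Put $m_0=|\mathcal H_0|$ and

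$$V(k)=\#\{j\in\mathcal H_0:p_j\le qk/m\},$$

so that the FDP equals $V(R)/R$ when $R\ge1$. We use four standard facts.

**(F1)** If $u>0$ and at least $mu/q$ of the p-values are at most $u$, then BH rejects all of them.

**(F2)** Let $H(u)$ count how many of $k$ i.i.d. uniform variables are at most $u$. Then $H(u)/u$ is a reverse martingale on $(0,1]$, and Doob's $L^2$ inequality gives

$$\mathbb E\sup_{v\le u\le1}|H(u)/u-k|\le2\sqrt{k/v}.$$

**(F3)** The normal hazard $\phi/\bar\Phi$ is increasing, and it is at most $\tau+1$ at any $\tau\ge0$. Hence $\bar\Phi(t-\Delta)\le e^{(\tau+1)\Delta}\bar\Phi(t)$ for $t\le\tau$ and $\Delta\ge0$. Also, $\bar\Phi(c)e^{c^2/2}$ is at most $1/2$ for $c\ge0$ and tends to zero as $c\to\infty$.

**(F4)** Applied to i.i.d. uniform p-values, BH at level $q'\le1$ makes a rejection with probability exactly $q'$ (Simes, 1986).

We also need a decomposition of the oracle statistic. For any $\delta$-accurate held-out learner, write

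$$Z/\sqrt{n_1}=\rho_j\,\gamma_j/\|\gamma_j\|-\delta_jw_j,$$

where $\rho_j\in[\rho,1]$, $\delta_j=(1-\rho_j^2)^{1/2}\le\delta$, and $w_j$ is a unit vector orthogonal to $\gamma_j$. These quantities can be chosen as measurable functions of $(Y_{-j},W)$. With $\zeta_j=\langle w_j,Y_j\rangle$,

$$X_j=\rho_jT_j-\delta_j\zeta_j. \tag{A.1}$$

For null $j$, the variables $T_j$ and $\zeta_j$ are independent standard normals given $(Y_{-j},W)$, and hence unconditionally. The null $X_j$ are i.i.d. standard normals.

### A.1. Proofs of Propositions 1–3

#### A.1.1. Main proofs

We state five lemmas and deduce the propositions from them. The lemmas are proved in Section A.1.2. The first three give the upper bounds and apply to every $\delta$-accurate held-out learner.

**Lemma 1.** *For $1\le r\le r'\le m$ and $c\in[-\infty,\infty)$,*

$$\mathbb E\max_{r\le k\le r'}\frac{\#\{j\in\mathcal H_0:p_j\le qk/m,\ \zeta_j>c\}}{k}\le q\,\bar\Phi(c)\left(1+\log\frac{r'}r\right).$$

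**Lemma 2.** *For $1\le r\le m$ and $c\ge0$, put*

$$\tau=\sqrt{2\log\frac m{qr}},\qquad \Lambda=\Lambda(r,c)=\exp\big[(\tau+1)\{(1-\rho)\tau+\delta c\}\big].$$

*(a) If $j$ is null, $r\le k\le m$, $p_j\le qk/m$ and $\zeta_j\le c$, then $\bar\Phi(X_j)\le\Lambda qk/m$.*

*(b) We have*

$$\mathbb E\Big(\max_{r\le k\le m}\frac{V(k)}k-q\Lambda\Big)_+\le2\sqrt{\frac{q\Lambda}r}+q\,\bar\Phi(c)\left(1+\log\frac mr\right).$$

*Consequently, the FDR is at most $q\Lambda+\mathbb P(R<r)$ plus the right side of this display.*

**Lemma 3.** *Under (4), the following hold uniformly over $q\in(0,1)$.*

*(a) If $x\le1$ and $c=(1-x)\sqrt{2\log L}$, then*

$$\mathrm{FDR}^*(q,\delta)\le qL^{2x-x^2}\{1+\bar\Phi(c)e^{c^2/2}+o(1)\}+o(1).$$

*(b) If $x\to x_0\in(1,\infty]$, then $\mathrm{FDR}^*(q,\delta)\le qL\{1-x_0^{-2}+o(1)\}+o(1)$.*

The last two lemmas concern the checksum learner. They require $L=\log(m/s)\to\infty$, but allow any $s\ge1$. With $\zeta$ a standard normal variable, define

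$$g(t)=N\,\mathbb E\big[\Phi(\delta t+\rho\zeta)^{N-1}\big],\qquad t_*=\bar\Phi^{-1}(u_J),\qquad G=(1-e^{-B})\,g(t_*).$$

Note that $mu_a\ge mu_0=sL$ for every $a$.

**Lemma 4.** *(a) Suppose that $m_0\ge m/2$ and $\liminf G>0$. For every $\epsilon>0$, uniformly over $1\le a\le J$,*

$$\mathbb P\big(\#\{j\in\mathcal H_0:p_j\le u_a\}\ge(1-\epsilon)Gm_0u_a\ \big|\ C=a\big)\to1.$$

*(b) If at most $s$ genes are non-null and $\liminf qG>1$, where $q\in(0,1)$ may vary, then $\mathrm{FDR}\ge J/N-o(1)$.*

**Lemma 5.** *(a) Suppose that $x\le1$. For $J=N=\lceil L/\log^2L\rceil$ and $B=\log L$,*

$$\log G\ge(1-o(1))(2x-x^2)\log L-o(1).$$

*(b) Suppose that $x\to x_0\in(1,\infty]$. Fix $y\in(x_0^{-2},1)$ and $B>0$. For $J=\lfloor(1-y)L/B\rfloor$ and $J\le N=O(L)$, we have $G\sim(1-e^{-B})N$.*

**Proof of Proposition 1.** By passing to subsequences, we may assume that $2x\log L=2\delta\sqrt{L\log L}\to\ell\in[0,\infty]$. The case $\ell=\infty$ follows from the finite case, because $\mathrm{FDR}^*$ is nondecreasing in $\delta$.

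So let $\ell<\infty$. Then $x\to0$ and $L^{2x-x^2}\to e^\ell$. Lemma 3(a) and (F3) give $\limsup\mathrm{FDR}^*\le qe^\ell$, which proves the upper bound.

For the lower bound, fix $0<f<\min(1,qe^\ell)$. Choose a constant $\lambda>0$ so large that $\pi_1=(1-f)e^{-\lambda}/q$ satisfies

$$\pi_1<1/2\qquad\text{and}\qquad(1-\pi_1)qe^\ell>f.$$

Take $s$ strong genes and $m_1=\lfloor\pi_1m\rfloor$ *weak* genes with $\mu_j\sqrt{n_1}=\nu\equiv\lambda/\sqrt{2L}$. Let the remaining genes be null. Use the checksum learner with the parameters of Lemma 5(a), so that $\liminf G\ge e^\ell$.

Since $J=N$ and $m_0/m\to1-\pi_1$, Lemma 4(a) yields a constant $f'>f$ such that, with probability tending to one,

$$\#\{j\in\mathcal H_0:p_j\le u_C\}\ge f'mu_C/q. \tag{A.2}$$

The weak genes use the oracle proxy. Their p-values are thus i.i.d. with the concave distribution function $F(u)=\bar\Phi(\bar\Phi^{-1}(u)-\nu)$, and $F(u)/u$ is nonincreasing. Both $u_0$ and $u_J$ equal $e^{-(1+o(1))L}$. At both points $\bar\Phi^{-1}(u)\sim\sqrt{2L}$, so Mills' ratio gives $F(u)/u\to e^\lambda$.

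Let $D(u)$ count the weak p-values that are at most $u$. Since $m_1F(u_0)\to\infty$, (F2) shows that $D(u)/(m_1F(u))\to1$ in probability, uniformly over $u\in[u_0,1]$. Hence, with probability tending to one,

$$D(u_C)\ge(1-f-o(1))\frac{mu_C}q,\qquad D(u)\le(1-f+o(1))\frac{mu}q\quad\text{for all }u\in[u_0,1]. \tag{A.3}$$

By (A.2) and the first part of (A.3), at least $mu_C/q$ p-values are at most $u_C$. Then (F1) gives $qR/m\ge u_0$, and so $R\ge sL$. By the second part of (A.3), the number of true discoveries is at most

$$s+D(qR/m)\le(1-f+o(1))R.$$

The FDP is therefore at least $f-o(1)$ with probability tending to one. Letting $f\uparrow\min(1,qe^\ell)$ completes the proof. ∎

**Proof of Proposition 2.** Set $s=1$ in the notation, so that $L=\log m$.

Suppose that $\ell>\log(1/q)$. By monotonicity in $\delta$, we may take $\ell$ finite. Lemma 5(a) gives $\liminf qG>1$ with $J=N$, so Lemma 4(b) gives $\mathrm{FDR}\to1$.

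Now suppose that $\ell<\log(1/q)$. The oracle learner has FDR equal to $q$ by (F4). It remains to bound $\mathbb P(R\ge1)$ for an arbitrary sequence of $\delta$-accurate held-out learners. Fix an integer $r\ge2$.

For large rejection sets, take $c=\sqrt{2\log L}$. Then $\Lambda(r,c)\to e^\ell$ and $L\bar\Phi(c)\to0$. If $R\ge r$, then $V(R)/R=1$. Lemma 2(b) and Markov's inequality therefore give

$$\limsup\mathbb P(R\ge r)\le\frac2{\sqrt r\,(1-qe^\ell)}.$$

For small rejection sets, fix a constant $c'>0$. Since $\delta\sqrt L\to0$, we have $\Lambda(1,c')\to1$. The probability that some gene has both $p_j\le qr/m$ and $\zeta_j>c'$ is at most $qr\bar\Phi(c')$. If no gene does and $1\le R<r$, then Lemma 2(a) shows that BH at level $q\Lambda(1,c')$ makes a rejection on the i.i.d. uniforms $\bar\Phi(X_j)$. By (F4),

$$\limsup\mathbb P(1\le R<r)\le q+qr\bar\Phi(c').$$

Add the two bounds, let $c'\to\infty$, and then let $r\to\infty$. ∎

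**Proof of Proposition 3.** For the lower bounds, note that $\mathrm{FDR}^*(q',\delta)>q$ implies $\kappa^*\ge q/q'$.

*Part 1.* Pass to a subsequence on which $2x\log L\to\ell\in[0,\infty]$.

If $\ell<\infty$, Lemma 3(a) gives $\limsup\kappa^*\le e^\ell$. Proposition 1, applied at each fixed level $q'\in(qe^{-\ell},1)$, gives $\liminf\kappa^*\ge e^\ell$.

If $\ell=\infty$, Lemma 3(a) and (F3) give $\kappa^*\le2L^{2x-x^2}$ eventually. With the parameters of Lemma 5(a), $G\to\infty$. Take $s$ strong genes and all others null. Lemma 4(b) shows that the FDR at level $q'=2/G$ tends to one, so $\kappa^*\ge qG/2$ eventually. Since $(2x-x^2)\log L\to\infty$, taking logarithms proves the claim.

*Part 2.* Lemma 3(b) gives $\limsup\kappa^*/L\le1-x_0^{-2}$.

For the reverse inequality, fix $f\in(q,1)$ and $\epsilon>0$. Take $s$ strong genes and all others null, and use the parameters of Lemma 5(b) with $N=\lceil J/f\rceil$. These are admissible because $N=O(L)$ and $n_1\ge L^2$. By Lemma 4(b), the FDR at level $q'=(1+\epsilon)/G$ is at least $f-o(1)$, which eventually exceeds $q$. Therefore

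$$\liminf\frac{\kappa^*}L\ge\frac q{f(1+\epsilon)}\cdot\frac{1-e^{-B}}B\cdot(1-y).$$

Let $\epsilon\downarrow0$, $f\downarrow q$, $B\downarrow0$ and $y\downarrow x_0^{-2}$. ∎

#### A.1.2. Proofs of supporting lemmas

**Proof of Lemma 1.** A gene counted at index $k$ satisfies $k\ge\max(r,mp_j/q)$. The maximum is therefore at most

$$\sum_{j\in\mathcal H_0}\frac{\mathbf 1(\zeta_j>c)\,\mathbf 1(p_j\le qr'/m)}{\max(r,mp_j/q)}.$$

Since $p_j$ is uniform and independent of $\zeta_j$, each summand has mean

$$\bar\Phi(c)\int_0^{qr'/m}\frac{dp}{\max(r,mp/q)}=\bar\Phi(c)\,\frac qm\left(1+\log\frac{r'}r\right).$$

There are at most $m$ summands. ∎

**Proof of Lemma 2.** (a) Put $t=\bar\Phi^{-1}(qk/m)$. Since $\bar\Phi(\tau)\le e^{-\tau^2/2}=qr/m$, we have $t\le\tau$. By (A.1) and $T_j\ge t$,

$$X_j\ge\rho_jt-\delta c\ge t-\{(1-\rho)\tau+\delta c\},$$

whatever the sign of $t$. The claim follows from (F3).

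(b) Split the genes counted in $V(k)$ according to whether $\zeta_j>c$. By Lemma 1, those with $\zeta_j>c$ contribute at most the second term of the bound.

By part (a), the others number at most $H(\Lambda qk/m)$, where $H(u)=\#\{j\in\mathcal H_0:\bar\Phi(X_j)\le u\}$. For $k\ge r$,

$$\frac{H(\Lambda qk/m)}k-q\Lambda\le\frac{q\Lambda}m\sup_{u\ge\Lambda qr/m}\Big(\frac{H(u)}u-m_0\Big)_+.$$

Values $u>1$ contribute zero to the supremum. By (F2), the right side has mean at most $2\sqrt{q\Lambda/r}$. ∎

**Proof of Lemma 3.** We first dispose of very small levels. If $q\le(\log m)^{-2}$, then Lemma 1 with $r=1$, $r'=m$ and $c=-\infty$ bounds the FDR by $q(1+\log m)=o(1)$.

Suppose that $q>(\log m)^{-2}$. Given $(Y_{-j},W)$, the statistic of a strong gene is normal with variance one and mean $\rho_j\mu_j\sqrt{n_1}\ge\sqrt{3\log m}$. Hence

$$\mathbb P(p_j>q/m)\le\Phi\Big(\sqrt{2\log(m/q)}-\sqrt{3\log m}\Big)=o(1).$$

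Every p-value that is at most $q/m$ is rejected. Markov's inequality, applied to the number of failures among $s$ strong genes, gives

$$\mathbb P(R<s/2)=o(1), \tag{A.4}$$

uniformly over levels, effects and learners. If also $q\le L^{-2}$, then (A.4) and Lemma 1 with $r=s/2$ bound the FDR by $q(L+2)+o(1)=o(1)$. We may thus assume that $q>L^{-2}$.

(a) Apply Lemma 2 with $r=s/2$ and the stated $c$. Here $\tau^2=2L+O(\log L)$ and $1-\rho=\delta^2/2+O(\delta^4)$, so

$$\log\Lambda=\tfrac12\delta^2\tau^2+\delta c\tau+o(1)=\{x^2+2x(1-x)\}\log L+o(1).$$

Thus $\Lambda\sim L^{2x-x^2}$. Since $Le^{-c^2/2}=L^{2x-x^2}$, we also have

$$q\,\bar\Phi(c)\left(1+\log\frac mr\right)=(1+o(1))\,qL^{2x-x^2}\,\bar\Phi(c)e^{c^2/2}.$$

Finally, $2\sqrt{q\Lambda/r}\le(q\Lambda+1)/\sqrt r$, and $r\to\infty$. Combining these estimates with (A.4) proves (a).

(b) If $x_0=\infty$, then Lemma 1 and (A.4) already give the bound $q(L+2)+o(1)$.

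Otherwise, fix $y\in(0,x_0^{-2})$ and put $r'=me^{-yL}\ge s$. Lemma 1 with $c=-\infty$ gives

$$\mathbb E[\mathrm{FDP};\ s/2\le R\le r']\le q\{(1-y)L+2\}.$$

For $R\ge r'$, put $z=x_0\sqrt y<1$, and apply Lemma 2(b) with $r'$ in place of $r$ and $c=(1-z)\sqrt{2\log L}$. Now $\tau^2\sim2yL$, so the computation in (a) gives $\Lambda=L^{2z-z^2+o(1)}=o(L)$. Also $\bar\Phi(c)\to0$. Hence

$$\mathbb E[\mathrm{FDP};\ R\ge r']\le q\cdot o(L)+o(1).$$

Add these two bounds and (A.4), and let $y\uparrow x_0^{-2}$. ∎

**Proof of Lemma 4.** (a) By symmetry among the $N$ directions,

$$\mathbb P(M_j\in dt)=N\,\mathbb P\big(\rho X_j+\delta\xi_{j1}\in dt,\ \ \xi_{j1}\ge\xi_{ja}\text{ for all }a\big).$$

The variable $\rho X_j+\delta\xi_{j1}$ is standard normal. Given that it equals $t$, $\xi_{j1}$ has law $N(\delta t,\rho^2)$, and the other $\xi_{ja}$ remain independent standard normals. Thus $M_j$ has density $g(t)\phi(t)$. Since $g$ is nondecreasing,

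$$\mathbb P(S_j=a)\ge g(t_*)(u_a-u_{a-1})=Gu_a.$$

The $S_j$ are i.i.d. and jointly independent of $C$. Given $C=a$, the number of null genes with $S_j=a$ is therefore binomial, with mean at least $Gm_0u_a\ge GsL/2\to\infty$. By (7), all these genes have $p_j\le u_a$. Chebyshev's inequality proves (a).

(b) Here $m_0/m\to1$. For small enough $\epsilon$, eventually $(1-\epsilon)Gm_0u_a\ge mu_a/q\ge sL$. On the event in (a), (F1) then gives at least $sL$ false discoveries. There are at most $s$ true discoveries, so the FDP is at least $L/(L+1)$. Finally, $\mathbb P(C\le J)=J/N$. ∎

**Proof of Lemma 5.** (a) Let $\xi_{\max}$ be the maximum of $N$ independent standard normals. Its density is $N\Phi^{N-1}\phi$, so

$$g(t_*)=\mathbb E[Q(\xi_{\max})],\qquad\text{where}\qquad Q(v)=\frac{\phi((v-\delta t_*)/\rho)}{\rho\,\phi(v)}.$$

Using $\rho^{-2}=1+\delta^2/\rho^2$ and $3/4\le\rho^2\le1$,

$$\log Q(v)\ge\delta t_*v-\tfrac12\delta^2t_*^2-\delta^2(v-\delta t_*)^2.$$

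Since $JB=o(L)$, we have $t_*\sim\sqrt{2L}$, and so $\delta t_*=(1+o(1))\,x\sqrt{2\log L}$. Since $\log N\sim\log L$, there is a deterministic sequence $\eta\to0$ such that $|\xi_{\max}/\sqrt{2\log L}-1|\le\eta$ with probability tending to one. On that event,

$$\log Q(\xi_{\max})\ge\{2x-x^2-x\cdot o(1)\}\log L-O\big((\log L)^2/L\big).$$

The claim follows because $Q\ge0$, $x\le2x-x^2$ and $1-e^{-B}\to1$.

(b) Now $t_*\sim\sqrt{2yL}$ and $x_0\sqrt y>1$. Hence there is a constant $\eta>0$ such that eventually $\delta t_*\ge(1+\eta)\sqrt{2\log L}$. Since $N=O(L)$, we have $N\bar\Phi(\delta t_*+\rho\zeta)\to0$ for every fixed $\zeta$. Thus $\Phi(\delta t_*+\rho\zeta)^{N-1}\to1$, and bounded convergence gives $g(t_*)/N\to1$. ∎

### A.2. Proof of Proposition 4

Let block $d$ contain $m_{0d}$ null genes, and let $V_d(k)$ count those with $p_j\le qk/m$. Given $W$ and the genes outside the block, its null p-values are i.i.d. uniform. By (F2),

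$$\mathbb E\max_{r\le k\le m}\frac{V_d(k)}k\le\frac{qm_{0d}}m+2\sqrt{\frac{qm_{0d}}{mr}}.$$

Summing over blocks and using $\sum_d\sqrt{m_{0d}}\le\sqrt{bm}$ proves the first claim. The second follows by taking $r=s/2$ and applying (A.4). ∎

### A.3. Proof of Proposition 5

Keep $N$, $\delta$ and the scales $u_a$ of the fixed example. Let $\sigma_{ia}$ be i.i.d. uniform signs, independent of everything else, and take $W=(Z,\sigma,U)$. Put

$$X_j=\frac{\sum_iZ_iY_{ij}}{\sqrt{n\varphi}},\qquad \xi_{ja}=\frac{\sum_iZ_i\sigma_{ia}Y_{ij}}{\sqrt{n\varphi}}.$$

Define $A_j$, $S_j$ and $I_j$ from these variables as in Section 4, breaking ties by the smallest index. Set $\gamma_{ij}=Z_i(\rho+\delta\sigma_{iI_j})/2$ for null genes and $\gamma_{ij}=Z_i/2$ for the others. On the event $Z=0$, whose probability vanishes, we allow zero proxies and set all statistics to zero.

*Part 1.* Because of $U$, each $I_j$ is uniform and independent of $(Z,\sigma,Y)$. Given $I_j=a$, the triples $(Z_i,Y_{ij},\gamma_{ij})$ are i.i.d. and have the required conditional independence. Their law does not depend on $a$, so the same holds unconditionally. For a null gene, $\mathbb E[\gamma\mid Z=1]=\rho/2$ and $\mathbb E[\gamma^2]=\varphi/4$, which gives $\varphi\psi^2=1-\delta^2$. For the other genes the claims are immediate, with $\varphi\psi^2=1$.

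*Part 2.* By the multivariate central limit theorem, the finitely many variables $X_j$ and $\xi_{ja}$ converge jointly to independent unit-variance normals, with means $\nu_j$ and $0$ respectively. By the law of large numbers, $T_j=\rho X_j+\delta\xi_{jI_j}+o_P(1)$ for null genes and $T_j=X_j+o_P(1)$ otherwise.

Ties and threshold equalities have probability zero under the limiting law. The continuous mapping theorem thus shows that $(T_1,\dots,T_m)$, and then the FDP, converge in law to their counterparts in the fixed example. The FDP is bounded, so the FDR converges.

For the EM statistics we use Lemma 6 of DK. It states that $T_j^+-T_j\to0$ in probability for a null gene in their i.i.d. model, provided that $\operatorname{Var}[\gamma]>0$ and $-\mathbb E[\log(1-\gamma)]<\infty$. Both conditions hold here, since $0<\varphi<1$ and $\gamma_{ij}\le1/\sqrt2$.

For a non-null gene, the log likelihood ratio of its triples against the null is $\nu_jX_j-\nu_j^2n_1/(2n\varphi)$. Under the null, this converges in law to $N(-\nu_j^2/2,\nu_j^2)$. Le Cam's first lemma gives contiguity, so $T_j^+-T_j\to0$ in probability for these genes too. Since $m$ is fixed, the vectors $(T_j^+)$ and $(T_j)$ have the same limiting law, and hence the same limiting FDR. ∎
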